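# A Deterministic Competitive Ratio of 6 for the Online Median Problem, Given Optimal k-Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online median problem asks for an ordering of facility sites in which every prefix is a good k-median solution. Mettu and Plaxton achieved a competitive ratio of 29.86 in linear time. With unrestricted running time, the best deterministic ratio that we know of in the literature is $2+4\sqrt2\approx7.66$, due to Chrobak and Hurand. We prove that every finite weighted metric instance has an ordering with ratio at most 6. Given one solution with at most k facilities for each k, our algorithm computes, in deterministic polynomial time, an ordering whose k-th prefix costs at most 6 times as much as the k-th solution. Optimal solutions, which are NP-hard to compute, yield the ratio 6. A polynomial-time α-approximation algorithm for k-median yields the ratio 6α in polynomial time.

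**Key words.** online median, incremental median, k-median, competitive ratio, clustering

## 1. Introduction

Consider a county that will build clinics one at a time, whenever its budget permits. A clinic cannot be relocated, and nobody knows how many will eventually be funded. The county therefore needs a ranked list of sites such that, for every k, the first k sites serve the residents almost as well as the best k sites would. Choosing this list is the *online median problem*, also called the incremental median problem.

Mettu and Plaxton [7] showed that some list always comes within a constant factor of optimal for every k. The best possible constant measures what is lost by not knowing k, apart from any computational difficulty. In this paper we show that it is at most 6.

### 1.1. Problem definitions

An instance consists of a finite metric space $(U,d)$, a nonnegative weight $w(p)$ for each point p, and a nonempty set $F\subseteq U$ of *sites*. Let $n=|F|$. The setting of [7] is the case $F=U$.

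A *configuration* is a nonempty subset X of F, and
$$cost(X)=\sum_{p\in U}w(p)\,d(p,X),$$
where $d(p,X)$ is the distance from p to its nearest point in X. A *k-median* is a cheapest configuration of size k. Given an ordering of F, we write $Z_k$ for its first k sites. The ordering is *r-competitive* if, for $1\le k\le n$, $cost(Z_k)$ is at most r times the cost of a k-median.

### 1.2. Previous work

Mettu and Plaxton [7] compute a 29.86-competitive ordering in linear time, and they prove a lower bound approaching 2. Chrobak, Kenyon, Noga, and Young [2] and, independently, Lin, Nagarajan, Rajaraman, and Williamson [5] use doubling to reach the ratio 8α, given an α-approximation for k-median. Lin et al. also obtain the ratio 16 in polynomial time.

Chrobak and Hurand [1] show by a probabilistic construction that a $(2+4\sqrt2)$-competitive ordering always exists, and they raise the lower bound to 2.01. Shenmaier [9] obtains 7.076 for the Euclidean version of the problem. If only two values of k matter, a ratio below 2 is attainable [2].

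Randomized doubling has ratio $2e\alpha$ [2, 5]. That guarantee concerns the expected cost for each fixed k. It does not supply one ordering that meets the bound for all k, which is the requirement here.

### 1.3. Contributions

Our main result, Theorem 3.1, takes any configurations $X_1,\dots,X_n$ with $|X_k|\le k$ and produces an ordering with
$$cost(Z_k)\le 6\cdot cost(X_k)\qquad(1\le k\le n).$$
Taking each $X_k$ to be a k-median improves the constant 29.86 of [7], and the constant $2+4\sqrt2$ of [1], to 6. We do not retain the linear running time of [7]. Our construction takes polynomial time once the $X_k$ are available, so it improves the general reduction of [2, 5] from 8α to 6α.

The doubling algorithms work from large configurations to small ones, and they fit each configuration inside the next larger one. Every such step passes the cost of the larger configuration on to the smaller one. We show how to fit two nested configurations inside a third so that the smaller of the two does not pay for the larger. The price is a number of extra facilities in the larger one. We then show that when ordinary steps cannot maintain the ratio 6, the cost decreases so slowly as a function of k that these extra facilities are affordable.

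Several ingredients are borrowed:

- The backward construction comes from [2, 5]. Lemma 2.2 is an averaged form of their nesting lemma, which is also implicit in [4].
- Working with a convex hull of costs is the Lagrangian viewpoint of [4, 5].
- The merging identity in Lemma 2.5 is the extension of Ward's formula used by Székely and Rizzo [10].
- Sampling a center from its cluster, rounding to a basic solution of a linear program, and the diminishing returns of greedy additions [8] are standard.

What is new is the two-level construction with its size bound, and the argument that decides when to use it.

### 1.4. Outline

Section 2 treats the placement of two nested configurations. Section 3 uses it to construct the ordering and bounds the competitive ratio and the running time. Section 4 lists open questions.

## 2. Two-level placement

Let D be the set of points of positive weight. We assume that D is nonempty, since otherwise every cost is zero. We need the following definitions here and in section 3.

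(i) A *cluster* is a nonempty subset Q of D, and $w(Q)$ is its total weight. For a point z, let $cost(z,Q)=\sum_{q\in Q}w(q)d(z,q)$. A *partition* always means a partition of D into clusters.

(ii) The *spread* of a cluster is
$$spread(Q)=\frac1{w(Q)}\sum_{p\in Q}\sum_{q\in Q}w(p)w(q)\,d(p,q).$$
The spread of a partition is the sum of the spreads of its clusters.

(iii) A partition is *λ-stable* if merging any two of its clusters increases its spread by at least λ.

(iv) A *selection* for a partition Π is a function $\mu:D\to[0,1]$ that sums to 1 on each cluster of Π. For $g:D\to\mathbb R$, let $\langle\mu,g\rangle=\sum_p\mu(p)g(p)$.

(v) To *sparsify* μ with respect to $g_1,\dots,g_r$, consider the polytope of selections $\mu^*$ for Π with $\langle\mu^*,g_i\rangle=\langle\mu,g_i\rangle$ for all $i<r$. Take a vertex that minimizes $\langle\mu^*,g_r\rangle$. The polytope contains μ and is defined by nonnegativity and $|\Pi|+r-1$ equations. Hence $\mu^*$ has at most $|\Pi|+r-1$ nonzero entries, and $\langle\mu^*,g_i\rangle\le\langle\mu,g_i\rangle$ for every i.

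### 2.1. Algorithm

The input is a configuration S and two partitions Π and Π′. Neither partition has to refine the other.

For p in D, let $\pi(p)$ be a nearest site of S. Let $Q(p)$ and $T(p)$ be the clusters of Π and Π′, respectively, that contain p. For p and q in a common cluster of Π′, define
$$\rho(p,q)=\begin{cases}p&\text{if }Q(p)=Q(q),\\ q&\text{otherwise.}\end{cases}$$
In both cases $\rho(p,q)$ lies in $Q(q)$. Informally, p represents its cluster of Π′, and $Q(q)$ reuses p when it can. Define
$$f(p)=cost(\pi(p),Q(p)),\qquad g_1(p)=cost(\pi(p),T(p)),$$
$$g_2(p)=\sum_{q\in T(p)}\frac{w(q)}{w(Q(q))}\,f(\rho(p,q)),\qquad g_3(p)=\sum_{q\in T(p)\setminus Q(p)}\frac{w(q)}{w(Q(q))}.$$

1. Let $\mu(p)=w(p)/w(T(p))$, which is a selection for Π′. Sparsify μ with respect to $g_1,g_2,g_3$. Call the result $\mu^*$ and its support I.
2. Define a selection ν for Π as follows. On a cluster Q, it is the distribution of $\rho(p,q)$ when q is drawn from Q in proportion to weight and p is then drawn from $T(q)$ according to $\mu^*$.
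3. Let χ be the indicator function of $D\setminus I$. Sparsify ν with respect to f and χ, obtaining $\nu^*$. From each cluster of Π, take a point that minimizes f among the cluster's points in the support of $\nu^*$. Let R be the set of points taken.
4. Output $X=\pi(R)$ and $Y=\pi(R\cup I)$.

The distribution ν is computed explicitly, so the algorithm is deterministic.

### 2.2. Cost and size bounds

**Theorem 2.1.** *Suppose that Π is λ-stable, where $\lambda>0$. Then $X\subseteq Y\subseteq S$, and*
$$|X|\le|\Pi|,\qquad cost(X)\le spread(\Pi)+cost(S),$$
$$|Y|\le|\Pi'|+\frac{spread(\Pi)+spread(\Pi')}{\lambda}+3,\qquad cost(Y)\le spread(\Pi')+cost(S).$$

*Proof.* The inclusions and the bound on $|X|$ hold by construction. The other bounds follow by substituting Lemmas 2.4 and 2.5 into Lemma 2.3. ∎

**Lemma 2.2.** *For any configuration S and any partition Γ,*
$$\sum_{Q\in\Gamma}\sum_{p\in Q}\frac{w(p)}{w(Q)}\,cost(\pi(p),Q)\le spread(\Gamma)+cost(S).$$
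*Consequently, we can find a configuration contained in S with size at most $|\Gamma|$ and cost at most $spread(\Gamma)+cost(S)$.*

*Proof.* The triangle inequality gives $cost(\pi(p),Q)\le cost(p,Q)+w(Q)\,d(p,S)$. Multiply by $w(p)/w(Q)$ and sum. For the second claim, choose in each cluster Q a point p that minimizes $cost(\pi(p),Q)$, and open $\pi(p)$. ∎

**Lemma 2.3.** *We have $cost(Y)\le\langle\mu,g_1\rangle$, $cost(X)\le\langle\mu,g_2\rangle$, and $|Y|\le|\Pi'|+\langle\mu,g_3\rangle+3$.*

*Proof.* Each cluster T of Π′ can be served by the best site in $\pi(I\cap T)$. Therefore $cost(Y)\le\langle\mu^*,g_1\rangle\le\langle\mu,g_1\rangle$. By the choice of R and the definition of ν,
$$cost(X)\le\sum_{r\in R}f(r)\le\langle\nu^*,f\rangle\le\langle\nu,f\rangle=\langle\mu^*,g_2\rangle\le\langle\mu,g_2\rangle .$$

The point p drawn in step 2 always lies in I. So $\rho(p,q)$ can lie outside I only if $Q(p)\ne Q(q)$, and thus
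$$\langle\nu^*,\chi\rangle\le\langle\nu,\chi\rangle\le\langle\mu^*,g_3\rangle\le\langle\mu,g_3\rangle .$$
The support of $\nu^*$ has at most $|\Pi|+1$ points, so in all but at most one cluster it is a single point. Hence $|R\setminus I|\le\langle\mu,g_3\rangle+1$. Finally, $|I|\le|\Pi'|+2$. ∎

**Lemma 2.4.** *We have $\langle\mu,g_1\rangle\le spread(\Pi')+cost(S)$ and $\langle\mu,g_2\rangle\le spread(\Pi)+cost(S)$.*

*Proof.* The first bound is Lemma 2.2 for Π′. For the second, let $\kappa(p)=f(p)/w(Q(p))$. Since $\rho(p,q)\in Q(q)$,
$$\langle\mu,g_2\rangle=\sum_{T\in\Pi'}\sum_{p,q\in T}\frac{w(p)w(q)}{w(T)}\,\kappa(\rho(p,q)).$$
Terms with $Q(p)\neq Q(q)$ contain $\kappa(q)$. The other terms contain $\kappa(p)$, and by symmetry their sum is unchanged if we replace $\kappa(p)$ by $\kappa(q)$. The total is therefore $\sum_{q\in D} w(q)\kappa(q)$, which is the left side of Lemma 2.2 for Π. ∎

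**Lemma 2.5.** *If Π is λ-stable, then $\lambda\langle\mu,g_3\rangle\le spread(\Pi)+spread(\Pi')$.*

*Proof.* For clusters A and B, let $\delta(A,B)$ be the expected distance between points drawn independently from A and B in proportion to weight. Then $spread(A)=w(A)\delta(A,A)$. For disjoint A and B, expanding the definition gives
$$spread(A\cup B)-spread(A)-spread(B)=\frac{w(A)w(B)}{w(A)+w(B)}\bigl(2\delta(A,B)-\delta(A,A)-\delta(B,B)\bigr).$$

Let $e(p)=2\delta(\{p\},Q(p))-\delta(Q(p),Q(p))$. The triangle inequality implies $e(p)\ge0$. Summing over each cluster gives $\sum_p w(p)e(p)=spread(\Pi)$.

Suppose that $A=Q(p)$ and $B=Q(q)$ are distinct. We have $\delta(A,B)\le\delta(\{p\},A)+d(p,q)+\delta(\{q\},B)$. Stability and the identity above then yield
$$\lambda\left(\frac1{w(Q(p))}+\frac1{w(Q(q))}\right)\le 2d(p,q)+e(p)+e(q).$$
Multiply by $w(p)w(q)/w(T)$, and sum over all T in Π′ and all ordered pairs $p,q\in T$ with $Q(p)\ne Q(q)$. The left side sums to $2\lambda\langle\mu,g_3\rangle$. The right side is nonnegative for every pair, so we may extend its sum to all $p,q\in T$. It then equals $2\,spread(\Pi')+2\,spread(\Pi)$. ∎

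## 3. Online median placement

Fix configurations $X_1,\dots,X_n$ with $|X_k|\le k$. We first convert them to partitions, losing a factor of 2. We then build an ordering whose costs are within a factor of 3 of a convex curve defined by these partitions.

To see where the 3 comes from, suppose that the spread decreases very slowly with k, so that extra facilities hardly matter. Use partitions with spreads $1,\frac23,\frac13,\frac29,\frac19,\dots$, and apply Theorem 2.1 to the pairs $(\frac23,\frac13)$, $(\frac29,\frac19)$, and so on. The resulting configurations cost at most $2,1,\frac23,\frac13,\frac29,\dots$. Each of these bounds is 3 times the next spread in the list. The algorithm below adapts this pattern to arbitrary spreads.

We use the following definitions.

(i) Let $V_k$ be the partition obtained by assigning each point of D to a nearest site of $X_k$. Set $\Pi_n=V_n$. For $k=n-1,\dots,1$, let $\Pi_k$ have minimum spread among $V_k$ and all partitions obtained by merging two clusters of $\Pi_{k+1}$. Thus $|\Pi_k|\le k$.

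(ii) Let $y_k=\max\{spread(\Pi_k),\,2\,cost(F)\}$. Let H be the greatest convex nonincreasing function on $[1,\infty)$ with $H(k)\le y_k$ for $1\le k\le n$. Its graph follows the lower convex hull of the points $(k,y_k)$ until it reaches $H^*=\min_k y_k$, and it is constant afterward. Note that $cost(F)\le H^*/2$.

(iii) A *corner* is the index 1 or an index at which the slope of H changes. Every corner k is an integer with $k\le n$ and $H(k)=y_k$.

(iv) Let $j\ge1$ be an integer and let $H^*<y\le H(j)$. The *tangent from* $(j,y)$ is the line $\ell(t)=y-m(t-j)$, where the *rate* $m>0$ is the maximum of $(y-H(k))/(k-j)$ over integers $k>j$. Its *contact* b is the largest maximizer. We have $\ell\le H$ on $[j,\infty)$, with equality at b and strict inequality at $b+1$. Hence b is a corner, $H(b)<y$, and $H(b-1)-H(b)\ge m$.

(v) A line segment in the plane is *safe* if it lies on or below the graph of 3H. Lowering an endpoint of a safe segment keeps it safe.

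(vi) A *chain* is a sequence $(n_1,S_1),\dots,(n_r,S_r)$ with integers $n_1<\dots<n_r$ and configurations $S_1\subseteq\dots\subseteq S_r=F$ such that $|S_i|\le n_i$. It is *safe* if the segments joining consecutive points $(n_i,cost(S_i))$ are safe.

(vii) To *prepend* a corner $k<n_1$ to a chain, apply Lemma 2.2 to $S_1$ and $\Pi_k$, and put the resulting pair $(k,X)$ at the front. Since $spread(\Pi_k)\le H(k)$,
$$cost(X)\le H(k)+cost(S_1).\tag{1}$$

### 3.1. Algorithm

A pair $(a,j)$ is *admissible* if a is a corner, $j\ge a$ is an integer, and $2H(a)\le3H(j)$. It represents a configuration of size at most j that will later be built from $\Pi_a$. The procedure $Extend(a,j)$ returns the chain that is to follow this configuration. Let $h=H(a)$.

1. If $3H^*\ge2h$, return the one-element chain $(j+n,F)$.
2. Look for a corner $c>j$ such that $H(c)\le h/2$ and the segment from $(j,\,h+2H(c))$ to $(c,\,2H(c))$ is safe. If there is one, prepend c to $Extend(c,c)$ and return the result.
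3. Let the tangent ℓ from $(j,2h/3)$ have rate m and contact b. If $3H^*\ge h$, prepend b to the chain $(b+n,F)$ and return the result.
4. Let the tangent ℓ′ from $(b,h/3)$ have rate m′ and contact c. If $H(b)+2H(c)\le h$, prepend first c and then b to $Extend(c,c)$, and return the result.
5. Let $s=(H(b)+H(c))/m+3$ and $j'=c+\lfloor s\rfloor$. Compute $Extend(c,j')$, and let S be its first configuration. Obtain X and Y by running the algorithm of section 2.1 on S with $\Pi=\Pi_b$ and $\Pi'=\Pi_c$. Put $(b,X),(j',Y)$ at the front of the chain and return the result.

The main algorithm prepends the corner 1 to $Extend(1,1)$ and turns the resulting chain into an ordering. The ordering starts with the single site of the first configuration. For each later configuration in turn, it lists the sites of that configuration not yet listed, always taking one that reduces the current cost the most.

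### 3.2. Competitive ratio

**Theorem 3.1.** *For $1\le k\le n$, the ordering satisfies $cost(Z_k)\le6\cdot cost(X_k)$. In particular, it is 6-competitive if every $X_k$ is a k-median.*

*Proof.* The pair $(1,1)$ is admissible. By Lemma 3.5 and (1), the chain built by the main algorithm is safe. Lemmas 3.3 and 3.2 then give $cost(Z_k)\le3H(k)\le6\cdot cost(X_k)$. ∎

**Lemma 3.2.** *For $1\le k\le n$, we have $H(k)\le2\,cost(X_k)$. If $k>1$ is a corner, then $\Pi_k$ is $(H(k-1)-H(k))$-stable.*

*Proof.* For any cluster Q and point z, the inequality $d(p,q)\le d(p,z)+d(z,q)$ gives $spread(Q)\le2\,cost(z,Q)$. So $spread(\Pi_k)\le spread(V_k)\le2\,cost(X_k)$. As $cost(F)\le cost(X_k)$, we obtain $H(k)\le y_k\le 2\,cost(X_k)$.

At a corner $k>1$ we have $y_{k-1}\ge H(k-1)>H(k)\ge2\,cost(F)$, and therefore $y_{k-1}=spread(\Pi_{k-1})$. By the choice of $\Pi_{k-1}$, merging two clusters of $\Pi_k$ produces spread at least $y_{k-1}\ge H(k-1)$. The spread before the merge is at most $H(k)$. ∎

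**Lemma 3.3.** *The ordering obtained from a safe chain with $n_1=1$ and at least two elements satisfies $cost(Z_k)\le3H(k)$ for $1\le k\le n$.*

*Proof.* Since $n_r\ge n$, we can write $k=(1-\theta)n_i+\theta n_{i+1}$ for some i and some $\theta\in[0,1]$. Then $k\ge|S_i|+\theta|S_{i+1}\setminus S_i|$. So $Z_k$ contains $S_i$ and at least a θ fraction of $S_{i+1}\setminus S_i$.

Adding a site z to a configuration Z saves $\sum_p w(p)\max\{0,\,d(p,Z)-d(p,z)\}$, which cannot increase as Z grows. Hence the successive greedy savings between $S_i$ and $S_{i+1}$ are nonincreasing. It follows that
$$cost(Z_k)\le(1-\theta)\,cost(S_i)+\theta\,cost(S_{i+1})\le3H(k).\qquad∎$$

**Lemma 3.4.** *If a call with an admissible pair reaches step 3, then ℓ is defined and $h/2<H(b)<2h/3$. If it reaches step 4, then ℓ′ is defined and $H(c)<h/3$.*

*Proof.* Since step 1 did not return, $H^*<2h/3\le H(j)$. So ℓ is defined and $H(b)<2h/3$.

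Suppose that $H(b)\le h/2$. Then $h+2H(b)\le 2h=3\ell(j)$ and $2H(b)\le3\ell(b)$. The segment tested for b in step 2 thus lies on or below 3ℓ and is safe. Step 2 would have returned, a contradiction.

If step 4 is reached, then $H^*<h/3<H(b)$. So ℓ′ is defined and $H(c)<h/3$. ∎

**Lemma 3.5.** *If $(a,j)$ is admissible, then $Extend(a,j)$ returns a safe chain whose first element $(n_1,S_1)$ has the following properties:*

(i) *$n_1>j$ and $cost(S_1)\le H(a)$;*

(ii) *the segment from $(j,\,H(a)+cost(S_1))$ to $(n_1,\,cost(S_1))$ is safe.*

*Proof.* We use downward induction on a. Every recursive call has first argument $c>j\ge a$, and every pair $(c,c)$ with c a corner is admissible. We consider the step at which the call returns.

*Step 1.* We have $cost(F)\le H^*\le h$. Both endpoints in (ii) have height at most $2h\le3H^*$.

*Step 2.* By (1) and the induction hypothesis, prepending c keeps the chain safe and gives a first configuration of cost at most $2H(c)\le h$. The segment in (ii) lies on or below the segment that was tested.

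In the remaining cases $n_1=b$. It suffices to show that the result is a safe chain and that $cost(S_1)\le h$. The endpoints in (ii) then have heights at most $2h=3\ell(j)$ and $h<3H(b)=3\ell(b)$, so the segment is safe.

*Step 3.* By (1), $cost(S_1)\le H(b)+cost(F)\le\frac32H(b)<h$. The only segment of the chain is safe because $h\le3H^*$.

*Step 4.* As in step 2, prepending c gives a safe chain whose first configuration costs at most $2H(c)\le3\ell'(c)$. Prepending b gives a configuration of cost at most $H(b)+2H(c)\le h=3\ell'(b)$. The new segment lies on or below 3ℓ′, so it is safe.

*Step 5.* By Lemma 3.6 below,
$$3H(j')\ge3\ell'(j')\ge3H(c)-3m's\ge2H(c).\tag{2}$$
Thus $(c,j')$ is admissible, and the induction hypothesis gives $cost(S)\le H(c)$.

The partition $\Pi_b$ is m-stable by Lemma 3.2 and definition (iv). The spreads of $\Pi_b$ and $\Pi_c$ are at most $H(b)$ and $H(c)$. Theorem 2.1 therefore gives $|X|\le b$ and $|Y|\le c+s$. As $|Y|$ is an integer, $|Y|\le j'$, so the result is a chain. Theorem 2.1 and Lemma 3.4 also give
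$$cost(Y)\le H(c)+cost(S)\le2H(c),\qquad cost(X)\le H(b)+H(c)<h.$$
The segment leaving $(j',cost(Y))$ is safe by part (ii) of the induction hypothesis. The segment from $(b,cost(X))$ to $(j',cost(Y))$ lies on or below 3ℓ′, by (2) and $3\ell'(b)=h$. ∎

It remains to show that the extra facilities of step 5 are affordable. The next subsection is devoted to this.

**Lemma 3.6.** *If a call with an admissible pair reaches step 5, then $m's\le H(c)/3$.*

### 3.3. Proof of Lemma 3.6

Fix a call that reaches step 5. Since step 1 did not return, $h>0$. Scaling all weights by a common factor scales H, m, and m′ by that factor and leaves s unchanged, so we may assume that $h=1$.

Let $L(k)=m(k-j)$. Because $\ell\le H$ on $[j,\infty)$,
$$L(k)\ge\tfrac23-H(k)\quad\text{for }k\ge j,\text{ with equality at }k=b.\tag{3}$$

Step 2 rejected every candidate corner. We use this to show that the corners at which H is small lie far to the right, which in turn forces m′ to be much smaller than m. Define
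$$\varphi(x)=\max\{12x-3,\ 3x-\tfrac18\}.$$

**Lemma 3.7.** *For $\frac16\le x\le\frac12$,*
$$(2x+\tfrac14)^2\le\varphi(x),\qquad(x+\tfrac7{16})^2\le\varphi(x),\qquad(\tfrac{14}3-13x)\,\varphi(x)<1.$$

*Proof.* To show that a convex function is at most a linear one on an interval, it is enough to check the endpoints.

The function $(2x+\frac14)^2$ equals $3x-\frac18$ at $x=\frac18$ and at $x=\frac38$. At $x=\frac38$ and $x=\frac12$ it takes the values $1$ and $\frac{25}{16}$, while $12x-3$ takes the values $\frac32$ and $3$. This proves the first inequality.

At $x=\frac16$ and $x=\frac12$, the function $(x+\frac7{16})^2$ takes the values $\frac{841}{2304}$ and $\frac{225}{256}$, while $3x-\frac18$ takes the values $\frac{864}{2304}$ and $\frac{11}8$. This proves the second.

For the third, apply $AB\le(A+B)^2/4$ to each branch of φ:
$$(\tfrac{14}3-13x)(12x-3)=156\,(\tfrac{14}{39}-x)(x-\tfrac14)\le\tfrac{289}{624},$$
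$$(\tfrac{14}3-13x)(3x-\tfrac18)=39\,(\tfrac{14}{39}-x)(x-\tfrac1{24})\le\tfrac{3267}{3328}.\qquad∎$$

**Lemma 3.8.** *Every corner $t>j$ with $\frac16\le H(t)\le\frac12$ satisfies $1/L(t)\le\varphi(H(t))$.*

*Proof.* We use induction on t. Let $x=H(t)$. The segment from $(j,1+2x)$ to $(t,2x)$ was rejected in step 2, so it rises above 3H somewhere. Its endpoints do not, because $1+2x\le2\le3H(j)$ and $2x\le3H(t)$. Since H is linear between corners, the segment is above 3H at some corner k with $j<k<t$.

Let $u=H(k)$, so that $u\ge x$. The height of the segment at k is $1+2x-L(k)/L(t)$, and this exceeds $3u$. Hence
$$0<\frac1{L(t)}<\frac{1+2x-3u}{L(k)}.\tag{4}$$
In particular, $u<\frac23$.

If $u>\frac12$, then (3) and (4) give
$$\frac1{L(t)}<\frac{1+2x-3u}{\frac23-u}=3-\frac{1-2x}{\frac23-u}\le3-6(1-2x)=12x-3\le\varphi(x).$$

If $u\le\frac12$, then the induction hypothesis applies to k, and (4) gives $1/L(t)<(1+2x-3u)\varphi(u)$. Using $AB\le(A+B)^2/4$ on the two branches of φ, we get
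$$(1+2x-3u)(12u-3)=4(1+2x-3u)(3u-\tfrac34)\le(2x+\tfrac14)^2,$$
$$(1+2x-3u)(3u-\tfrac18)\le(x+\tfrac7{16})^2.$$
Both bounds are at most $\varphi(x)$ by Lemma 3.7. ∎

We now prove Lemma 3.6. Let $v=H(b)$ and $x=H(c)$. Step 4 did not return, so $v>1-2x$. Together with Lemma 3.4, this implies $\frac16<x<\frac13$.

Since $b\ge j+1$, equation (3) gives
$$m\le L(b)=\tfrac23-v<2x-\tfrac13 .$$
Consequently,
$$ms=v+x+3m\le2(1-v)+x<5x.\tag{5}$$

Lemmas 3.8 and 3.7 give $L(c)\ge1/\varphi(x)>\frac{14}3-13x$. Therefore
$$L(c)-L(b)>5-15x=15\,(\tfrac13-x).$$
The line ℓ′ passes through $(b,\frac13)$ and $(c,x)$, so
$$m'=\frac{\frac13-x}{c-b}=m\cdot\frac{\frac13-x}{L(c)-L(b)}<\frac m{15}.$$
Combining this with (5) yields $m's<x/3$, as required. ∎

### 3.4. Time complexity

Assume that distances and weights are rational and that the $X_k$ are given. Each $\Pi_k$ is the best of $O(n^2)$ explicit candidates, and H is obtained from a convex hull of n points. Tangents and safety tests require only a scan of the corners.

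Each call of *Extend* makes at most one recursive call, and that call has a larger corner as its first argument. So there are at most n calls. A call with $j\ge n$ returns in step 1, so tangents are drawn only from indices less than n, and all the numbers involved have polynomial length.

Each use of section 2.1 computes optimal vertices of two linear programs of polynomial size, which takes polynomial time [3]. The final greedy ordering also takes polynomial time. Theorem 3.1 thus has the following consequence.

**Corollary 3.9.** *Suppose that a class of instances has a deterministic polynomial-time α-approximation algorithm for k-median, for all k. Then it has a deterministic polynomial-time 6α-competitive online median algorithm.*

A recent preprint [6] gives, for every fixed $\varepsilon>0$, a deterministic polynomial-time $(1+2/e+\varepsilon)$-approximation for k-median on finite rational metrics with specified sites. Granting that result, Corollary 3.9 gives the polynomial-time ratio $6+12/e+\varepsilon$ for unit weights, which is below 10.42 for small ε. The reduction of [2, 5] gives about 13.89 from the same subroutine. Theorem 3.1 and Corollary 3.9 do not depend on [6].

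## 4. Concluding remarks

With unrestricted running time, the optimal deterministic competitive ratio now lies between 2.01 and 6. Our algorithm places at most two configurations at a time. Placing three or more together might lower the ratio, but the extra facilities would accumulate, and a stronger form of Lemma 3.6 would be needed. We also leave open whether the ratio 6 can be reached in polynomial time on general metrics.
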